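# The Single Sample Auction Beyond Matroids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Single Sample mechanism of Dhangwatnotai, Roughgarden and Yan runs the VCG mechanism and then gives each winner a reserve price drawn from her own distribution. With regular distributions, it earns a constant fraction of the optimal revenue in matroids, but not in general downward-closed environments. We ask which property of the feasible sets governs the loss, and how quickly the loss grows.

The loss is logarithmic in the number $p$ of bidders that one bidder can displace. For $p$-extendible systems, the worst-case loss of VCG with lazy monopoly reserves is $2\ln p+\ln\ln p+O(1)$, and that of sample reserves is twice this. For single-minded bidders, we determine the loss of *every* conflict graph up to lower-order terms. These guarantees extend, through the lookahead auction, to arbitrarily correlated valuations. If only the rank quotient $q$ is bounded, the loss for independent regular bidders is still bounded, but exponentially larger: it is $\Theta(q\log q)$.

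**Keywords:** prior-independent auctions, reserve prices, lookahead auction, independence systems

## 1. INTRODUCTION

**From One Bidder to Many.**

A price drawn from a bidder's own regular distribution earns at least half of her monopoly revenue. Dhangwatnotai, Roughgarden and Yan [4] built the Single Sample mechanism on this fact. They showed that the guarantee passes from one bidder to a whole market if the feasible sets form a matroid, or if the distributions have monotone hazard rate. They also observed that it can fail when both assumptions are dropped.

Many markets lie between these cases. The matchings of a graph do not form a matroid. Neither do the allocations of a combinatorial auction in which each bidder wants three goods. If valuations there are merely regular, neither the positive results nor the counterexample tell us how the mechanism performs.

**Our Approach.**

We leave the mechanism unchanged and study its *loss*, the ratio of the optimal expected revenue to its own, as a function of the set system.

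> *Which property of the feasible sets determines the loss of VCG with lazy reserves, and what is the rate of dependence?*

There are two standard ways to measure distance from a matroid. A system is *$p$-extendible* if, roughly, admitting one bidder never requires evicting more than $p$ others. It has *rank quotient* at most $q$ if the greedy algorithm always finds a $1/q$ fraction of the maximum weight. Greedy has the same worst-case guarantee under both measures. For revenue, they turn out to be exponentially different.

**Our Results.**

The table gives worst-case losses over independent regular distributions, which need not be identical. Each entry is both an upper and a lower bound.

| Feasible sets | Lazy monopoly reserves | Lazy sample reserves |
|---|---|---|
| Any one graph whose largest induced star has $p$ leaves | $\ln p\pm O(\log\log p)$ | $2\ln p\pm O(\log\log p)$ |
| Intersections of $p$ matroids | $\ln p\pm O(\log\log p)$ | $2\ln p\pm O(\log\log p)$ |
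| $p$-extendible systems | $2\ln p+\ln\ln p\pm O(1)$ | $4\ln p+2\ln\ln p\pm O(1)$ |
| Rank quotient at most $q$ | $\Theta(q\log q)$ | $\Theta(q\log q)$ |

The Single Sample mechanism obtains its samples by discarding bidders. This costs at most a further factor $\kappa/(\kappa-1)$ when each distribution is shared by at least $\kappa$ bidders. For single-minded bidders who want at most $d$ goods, its worst-case loss is $(2+o(1))\frac{\kappa}{\kappa-1}\ln d$ for every fixed $\kappa$, however many bidders and goods there are. For matchings, monopoly reserves lose a factor of less than $3.68$.

Extendibility is also necessary, in the following sense. A class of set systems closed under deletion and contraction has bounded loss if and only if it has bounded extendibility (Corollary 5.3).

In the first three rows, the upper bounds for monopoly reserves hold for the lookahead auction under every joint distribution. At $p=1$ they give the known factor of $2$ for matroids [1, 4, 15].

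**The Main Ideas.**

The revenue that lazy reserves forgo is at most the value of the best feasible set of VCG losers. The winners are worth more than this set, but their value may lie in heavy tails, where prices cannot collect it. We use the losers' bids to give each winner a *cap*. The capped valuations still outweigh the losers, and the caps sum to at most $p^2$ times the losers' value. A random price need then cover only a range of ratio about $p^2$ below each cap, which costs a logarithmic factor.

Such caps need not exist when only the rank quotient is bounded. There we compare VCG with a greedy algorithm run on virtual valuations plus a small bonus for rare, high valuations. The bonus has finite mean, yet it makes greedy keep almost all of the tail value.

**Further Related Work.**

Hartline and Roughgarden [7] analyzed VCG with monopoly reserves in regular matroid environments, and showed that no constant bound holds in regular downward-closed ones. Ronen [15] introduced the lookahead auction, and Chawla, Fu and Karlin [1] extended its factor of $2$ to matroids. We use their division of the optimal revenue between winners and losers.

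Beyond matroids, the closest guarantees we know for simple auctions are linear in $p$. With known independent distributions, sequential posted prices lose at most $p+1$ for $p$ matroids or bundles of size $p$ [2], and $q+1$ for rank quotient $q$ [16]. Nearly linear dependence is unavoidable for the corresponding prophet inequalities [6].

Placing a log-uniform price on top of VCG is an idea of Micali and Valiant [13], whose loss is logarithmic in the size of the market. Markakis and Tsikiridis [11] give a guarantee of that order against core revenue. Our caps are a variant of the balanced prices of Kleinberg and Weinberg [9] and Dütting et al. [5]. Prophet inequalities pay linearly for the imbalance of such prices, whereas we pay its logarithm.

Our lower bounds apply to all truthful mechanisms that serve only VCG winners. They do not rule out better prior-independent mechanisms of other kinds; see [3] for symmetric environments.

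## 2. PRELIMINARIES

**Environments.**

There is a finite set $E$ of bidders and a downward-closed family $\mathcal I$ of feasible sets, containing all singletons. We write $v(T)=\sum_{i\in T}v_i$, and $T+e$ for $T\cup\{e\}$. Throughout, $p,q\ge1$.

- In a *conflict graph*, the feasible sets are the independent sets. Its *claw number* is the largest number of leaves in an induced star. Single-minded bidders with bundles of size at most $d$ give claw number at most $d$.
- A system is *$p$-extendible* [12] if, whenever $A\subseteq B\in\mathcal I$, $e\notin B$ and $A+e\in\mathcal I$, there is $Y\subseteq B\setminus A$ with $|Y|\le p$ and $(B\setminus Y)+e\in\mathcal I$. Matroids are $1$-extendible.
- A system has *rank quotient* at most $q$ if, for every $X\subseteq E$, the sizes of the maximal feasible subsets of $X$ differ by a factor of at most $q$. Greedy is then a $q$-approximation for maximum weight [8, 10].

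Graphs of claw number $p$ and intersections of $p$ matroids are $p$-extendible, and $p$-extendible systems have rank quotient at most $p$. Deleting bidders increases none of these parameters.

Valuations are nonnegative and bounded. For independent bidders, write $v_i=v_i(z_i)$, where the quantile $z_i$ is uniform on $(0,1]$ and $v_i(\cdot)$ is nonincreasing. A distribution is *regular* if $R_i(z)=z\,v_i(z)$ is continuous and concave. This permits an atom at the top of the support, and in particular a point mass.

**Truthful Mechanisms.**

Mechanisms may be randomized. They are dominant-strategy truthful and individually rational on every valuation profile. Let $\mathrm{OPT}$ be the optimal expected revenue of such a mechanism.

Let $S=S(\mathbf v)$ be the set of VCG winners: the feasible set of maximum value, with ties broken by a fixed order on sets. Bidder $i$ wins above a threshold $t_i(\mathbf v_{-i})$ and loses below it. The set $S$ is the same for all bids with which she wins. Under *lazy reserves*, a member of $S$ is served if she meets her reserve, and she pays the larger of the reserve and $t_i$. This is truthful when her reserve does not depend on her bid.

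The *lookahead auction* chooses the best such reserves. Its expected revenue is $\mathrm{LA}=\sum_i\mathrm{LA}_i$, where

$$\mathrm{LA}_i=\mathbf E\Big[\max_{\pi\ge0}\ \pi\cdot\Pr[v_i\ge\pi,\ i\in S\mid\mathbf v_{-i}]\Big].$$

Define the *losers' welfare* as $\mathrm{LW}(\mathbf v)=\max\{v(O):O\in\mathcal I,\ O\cap S=\emptyset\}$.

**Proposition 2.1 ([1, 15])** *Under any joint distribution, a truthful mechanism collects at most $\mathrm{LA}$ in expectation from the members of $S$. Hence $\mathrm{OPT}\le\mathrm{LA}+\mathbf E[\mathrm{LW}]$.*

PROOF. Given $\mathbf v_{-i}$, a truthful mechanism charges $i$ no more than some lottery over posted prices does [14]. On the event $i\in S$, a price $\pi$ collects $\pi\Pr[v_i\ge\pi,\ i\in S\mid\mathbf v_{-i}]$. By individual rationality, the bidders outside $S$ pay at most $\mathrm{LW}$. □

**Bayesian-Optimal Auctions.**

For independent regular bidders, let $\varphi_i^+=\max\{R_i'(z_i),0\}$, so that $\varphi_i^+\le v_i$. Myerson [14] showed that $\mathrm{OPT}=\mathbf E[\max_{T\in\mathcal I}\varphi^+(T)]$. Put

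$$\bar R_i(z)=\max_{z'\le z}R_i(z')=\int_0^z\varphi_i^+ .$$

If $i$ wins with probability $z$ given $\mathbf v_{-i}$, her best reserve is her monopoly price, and it earns $\bar R_i(z)$. So the lookahead auction is VCG with lazy monopoly reserves, and

$$\mathrm{LA}=\mathbf E[\varphi^+(S)].\tag{1}$$

Let $\mathrm{SR}$ be the expected revenue with lazy *sample reserves*, where each reserve is a fresh draw from the bidder's distribution.

**Lemma 2.2 ([4, Lemma 3.6])** *Let $v,s$ be independent draws from a regular distribution, and let $\hat R(\pi)=\pi\Pr[v\ge\pi]$. For every $t\ge0$,*
$$\mathbf E[\hat R(\max\{t,s\})]\ge\tfrac12\max_{\pi\ge t}\hat R(\pi).$$

The proof in [4] also covers an atom at the top. With $z_t=\Pr[v\ge t]$, the left side is at least $\int_0^1R(\min\{z,z_t\})\,dz$, and the integrand lies above a triangle of base $[0,1]$ and height $\bar R(z_t)$. Taking $t=t_i$ and summing over bidders gives

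$$\mathrm{LA}/2\le\mathrm{SR}\le\mathrm{LA}.\tag{2}$$

In the *Single Sample* mechanism, bidders have public attributes that determine their distributions, and each attribute is held by at least $\kappa\ge2$ bidders. One uniformly random bidder per attribute is discarded, and her bid becomes the lazy reserve for the others.

**Proposition 2.3 (following [4])** *Suppose bidders are independent and regular, and $\mathrm{OPT}\le c\cdot\mathrm{LA}$ holds after any set of bidders is deleted. Then Single Sample earns at least $\frac{\kappa-1}{\kappa}\cdot\frac{\mathrm{OPT}}{2c}$.*

PROOF. Given which bidders are discarded, the revenue is $\mathrm{SR}$ for the remaining ones. Each bidder remains with probability at least $(\kappa-1)/\kappa$, independently of the valuations. By Myerson's formula, that fraction of $\mathrm{OPT}$ remains in expectation. Now apply (2). □

## 3. REVENUE GUARANTEES WITH BOUNDED EXTENDIBILITY

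Section 3.1 defines an auxiliary mechanism that collects a fraction of the losers' welfare on every input. Section 3.2 applies it to conflict graphs, and Section 3.3 proves the main result.

For $\gamma\ge1$, let $\beta(\gamma)$ be the unique solution $\beta\ge1$ of

$$\beta=1+\ln(\gamma\beta).$$

Then $\beta(1)=1$, $\beta(2)<2.68$, and $\beta(\gamma)=\ln\gamma+\ln\ln\gamma+O(1)$ as $\gamma\to\infty$.

### 3.1 The Capped Reserve Mechanism

**Definition 3.1 (Caps)** A set system is *$\gamma$-capped* if, for all disjoint feasible sets $S,O$ and weights $w\ge0$ on $O$, there are *caps* $u\ge0$ on $S$ such that:

(C1) $u(S)\le\gamma\,w(O)$;

(C2) for every $L\subseteq S$ there is $J\subseteq O$ with $L\cup J\in\mathcal I$ and $w(O\setminus J)\le u(L)$.

**Definition 3.2 (Capped Reserve)** In a $\gamma$-capped system, with $\beta=\beta(\gamma)$:

(1) Compute the VCG winners $S$ and a feasible set $O$ of losers attaining $\mathrm{LW}$.

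(2) Compute caps $u$ for $S$ and $O$, using the bids of $O$ as weights.

(3) Give each $i\in S$ the lazy reserve $u_ie^{-X}$, where $X$ is uniform on $[0,\beta-1]$.

The set $O$ and the caps are chosen by a fixed rule that sees only $S$ and the losers' bids. A winner therefore cannot change her reserve while remaining a winner, and the mechanism is truthful.

**Theorem 3.3 (Losers' Welfare)** *In a $\gamma$-capped system, on every valuation profile, the Capped Reserve mechanism has expected revenue at least $\mathrm{LW}/\beta(\gamma)$. Consequently, $\mathrm{OPT}\le(1+\beta(\gamma))\,\mathrm{LA}$ for every joint distribution.*

PROOF. Let $L=\{i\in S:v_i>u_i\}$, and take $J$ from (C2). Since $S$ has maximum value,
$$v(S)\ge v(L)+v(J)\ge v(L)+v(O)-u(L).$$
Rearranging gives

$$v(O)\le\sum_{i\in S}\min\{v_i,u_i\}.\tag{3}$$

If $\gamma=1$, then (3) and (C1) force $v_i\ge u_i$ for all $i\in S$, and the revenue is at least $u(S)=v(O)$.

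Otherwise, note that $e^{-(\beta-1)}=1/(\gamma\beta)$. If $u_i>0$, the reserve of $i$ has density $1/((\beta-1)\pi)$ on $[u_i/(\gamma\beta),u_i]$. So each winner pays in expectation at least
$$\frac1{\beta-1}\Big(\min\{v_i,u_i\}-\frac{u_i}{\gamma\beta}\Big).$$
By (3) and (C1), these amounts sum to at least $\frac{1-1/\beta}{\beta-1}\,v(O)=v(O)/\beta$.

The mechanism serves only members of $S$. Proposition 2.1 therefore gives $\mathbf E[\mathrm{LW}]\le\beta\cdot\mathrm{LA}$, and then the second claim. □

### 3.2 Warm-Up: Conflict Graphs

**Lemma 3.4** *A conflict graph of claw number at most $p$ is $p$-capped.*

PROOF. Let $u_i$ be the total weight of the neighbors of $i$ in $O$. Since $S$ is independent, each member of $O$ has at most $p$ neighbors in $S$, which gives (C1). For (C2), let $J$ consist of the members of $O$ with no neighbor in $L$. □

### 3.3 General Extendible Environments

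**Statement of Main Result.**

**Theorem 3.5 (Extendible Environments)** *Let $c=1+\beta(p^2)$ if the set system is $p$-extendible. Let $c=1+\beta(p)$ if it is a conflict graph of claw number at most $p$, or an intersection of $p$ matroids.*

*(a) For every joint distribution, the lookahead auction earns at least $\mathrm{OPT}/c$.*

*(b) For independent regular distributions, VCG with lazy monopoly reserves earns at least $\mathrm{OPT}/c$, and Single Sample earns at least $\frac{\kappa-1}{\kappa}\cdot\frac{\mathrm{OPT}}{2c}$.*

**Proof of Main Result.**

In a general system, which losers a winner displaces depends on which other winners are kept. We need one choice of caps that works for all subsets of the winners. We obtain it by applying extendibility once in each direction.

**Lemma 3.6** *Every $p$-extendible system is $p^2$-capped.*

PROOF. Inserting the elements of a set $C$ one at a time shows the following.

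($*$) If $A\subseteq B\in\mathcal I$, $C\cap B=\emptyset$ and $A\cup C\in\mathcal I$, then $(B\setminus Y)\cup C\in\mathcal I$ for some $Y\subseteq B\setminus A$ with $|Y|\le p|C|$.

List $O$ as $o_1,\dots,o_m$ with weights $w_1\ge\dots\ge w_m$. Put $w_{m+1}=0$ and $O_h=\{o_1,\dots,o_h\}$. Insert these elements into $S$ in order, always protecting those already inserted. This yields disjoint sets $Y_1,\dots,Y_m\subseteq S$, each of size at most $p$, such that
$$(S\setminus D_h)\cup O_h\in\mathcal I,\qquad\text{where }D_h=Y_1\cup\dots\cup Y_h.$$
Set $u_i=p\,w_h$ for $i\in Y_h$, and $u_i=0$ elsewhere. Then $u(S)\le p^2w(O)$, which is (C1).

Given $L\subseteq S$, build $J$ by scanning $o_1,\dots,o_m$ and accepting each element that keeps $L\cup J$ feasible. Write $J_h=J\cap O_h$. Apply ($*$) with
$$A=(L\setminus D_h)\cup J_h,\qquad B=(L\setminus D_h)\cup O_h,\qquad C=L\cap D_h.$$
We obtain $Y\subseteq O_h\setminus J_h$ with $|Y|\le p|L\cap D_h|$ and $L\cup(O_h\setminus Y)$ feasible. No rejected element of $O_h$ can be added to $L\cup J_h$, so $Y=O_h\setminus J_h$. Hence $|O_h\setminus J|\le p|L\cap D_h|$ for every $h$, and

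$$w(O\setminus J)=\sum_{h}(w_h-w_{h+1})|O_h\setminus J|\le p\sum_h(w_h-w_{h+1})|L\cap D_h|=u(L).\qquad\square$$

**Lemma 3.7** *An intersection of $p$ matroids is $p$-capped.*

PROOF. Each matroid is $1$-capped by Lemma 3.6. Add the $p$ vectors of caps. Given $L$, intersect the $p$ sets $J$ supplied by (C2). □

*Proof of Theorem 3.5:* Part (a) follows from Theorem 3.3 and Lemmas 3.4, 3.6 and 3.7. Part (b) follows from (a) and Proposition 2.3. □

## 4. REVENUE GUARANTEES WITH BOUNDED RANK QUOTIENT

When only the rank quotient is bounded, one bidder may displace arbitrarily many others. For independent bidders, the loss is nevertheless bounded.

**Theorem 4.1 (Rank Quotient)** *For independent regular bidders and rank quotient at most $q$,*
$$\mathrm{OPT}\le4q\,(13+10\ln q)\cdot\mathrm{LA}.$$
*Hence Single Sample has loss $O(q\log(q+1))$.*

### 4.1 Greedy Thresholds

Give each bidder a key $k_i\ge0$. Let $G$ be the greedy set, found by scanning in nonincreasing order of key, with ties broken by index. To define $\sigma_i$, run greedy without $i$, and take the key of the first accepted bidder after which $i$ could no longer be added. If there is no such bidder, put $\sigma_i=0$. Thus $\sigma_i$ does not depend on $k_i$.

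**Lemma 4.2** *If $i\notin G$, then $k_i\le\sigma_i$. If $\mathbf x$ is a convex combination of indicator vectors of feasible sets, then $\sum_ix_i\sigma_i\le q\cdot k(G)$.*

PROOF. The runs with and without $i$ agree until $i$ is accepted. A rejected $i$ was therefore blocked by an earlier bidder, which proves the first claim.

For the second, fix $T\in\mathcal I$ and $\tau>0$. Let $G_\tau=\{j\in G:k_j\ge\tau\}$ and $T_\tau=\{i\in T:\sigma_i\ge\tau\}$. If $i\in T_\tau\setminus G_\tau$, the run without $i$ also holds $G_\tau$ after scanning the keys that are at least $\tau$. So $G_\tau+i$ is infeasible. Thus $G_\tau$ is a maximal feasible subset of $G_\tau\cup T_\tau$, and $|T_\tau|\le q|G_\tau|$. Integrate over $\tau$ and average over $T$. □

Now let $x_i=\Pr[i\in S]$. Put $a_i=\bar R_i(x_i)/x_i$, with $a_i=0$ if $x_i=0$. The next bound is a form of the correlation gap in [16].

**Lemma 4.3** $\sum_ia_ix_i\le2q\cdot\mathrm{OPT}$.

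PROOF. Use the keys $k_i=\varphi_i^+$. Since $z_i$ is independent of $\sigma_i$,
$$a_ix_i=\mathbf E\big[\varphi_i^+\mathbf 1\{z_i\le x_i\}\big]\le x_i\mathbf E[\sigma_i]+\mathbf E[(\varphi_i^+-\sigma_i)^+].$$
By Lemma 4.2, the right sides sum to at most $(q+1)\,\mathbf E[\varphi^+(G)]\le2q\cdot\mathrm{OPT}$. □

### 4.2 Proof of Theorem 4.1

Put $\Delta=\mathrm{OPT}/(4q)$, $\varepsilon=1/(16q^2)$ and $K=128q^4$. Run greedy with the keys

$$k_i=\varphi_i^++\varepsilon g_i,\qquad g_i=a_i\sqrt{x_i/z_i}\cdot\mathbf 1\{z_i\le x_i\}.$$

We have $\mathbf E[g_i]=2a_ix_i$, so Lemma 4.3 gives $\varepsilon\sum_i\mathbf E[g_i]\le\Delta$. Since greedy is a $q$-approximation,
$$\mathbf E[\varphi^+(G)]\ge3\Delta\qquad\text{and}\qquad\mathbf E[k(G)]\le\mathrm{OPT}+\Delta\le2\,\mathrm{OPT}.$$
The optimality of $S$ gives $\varphi^+(G\setminus S)\le v(G\setminus S)\le v(S\setminus G)$. By (1),

$$3\Delta\le\mathrm{LA}+\mathbf E[v(S\setminus G)].\tag{4}$$

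A bidder with $a_i=0$ almost surely loses or has valuation zero, so we omit such bidders from the last term. Split every other valuation at $K^2a_i$.

*The part above $K^2a_i$.* Suppose $v_i>K^2a_i$ and $i\notin G$. Since $v_i(x_i)\le a_i$, we have $z_i<x_i$. Hence $v_i\le a_ix_i/z_i$, and so $z_i<x_i/K^2$. Lemma 4.2 gives $\varepsilon g_i\le\sigma_i$, that is, $z_i\ge x_i(\varepsilon a_i/\sigma_i)^2$. Given $\sigma_i$, the quantile $z_i$ is uniform. Integrating $a_ix_i/z$ between these limits, and using $2\ln y\le y$, gives

$$\mathbf E\big[(v_i-K^2a_i)^+\mathbf 1\{i\notin G\}\mid\sigma_i\big]\le2a_ix_i\Big(\ln\frac{\sigma_i}{\varepsilon Ka_i}\Big)^+\le\frac{x_i\sigma_i}{\varepsilon K}.$$

By Lemma 4.2, the expected total is at most $2q\cdot\mathrm{OPT}/(\varepsilon K)=\Delta$.

*The part below $K^2a_i$.* Every price $\pi$ satisfies $\pi\Pr[v_i\ge\pi,\ i\in S]\le\mathrm{LA}_i$. Therefore

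$$\mathbf E\big[\min\{v_i,K^2a_i\}\mathbf 1\{i\in S\}\big]\le\frac{a_ix_i}{8q^2}+\int_{a_i/(8q^2)}^{K^2a_i}\frac{\mathrm{LA}_i}{\pi}\,d\pi .$$

By Lemma 4.3, the total is at most $\Delta+\mathrm{LA}\cdot\ln(2^{17}q^{10})$.

Substituting both bounds into (4) gives $\Delta\le(13+10\ln q)\,\mathrm{LA}$. The claim for Single Sample follows from Proposition 2.3. □

## 5. MATCHING LOWER BOUNDS

All distributions in this section are independent and regular. The loss of a set system, or of a class of systems, is the supremum over these distributions. In each example, heavy-tailed bidders who yield little revenue displace bidders whose whole value could be collected.

### 5.1 Every Conflict Graph

**Theorem 5.1** *Every conflict graph of claw number $p\ge3$ has distributions for which*
$$\frac{\mathrm{OPT}}{\mathrm{LA}}\ge\ln p-\ln\ln p-O(1)\qquad\text{and}\qquad\frac{\mathrm{OPT}}{\mathrm{SR}}\ge2\ln p-2\ln\ln p-O(1).$$

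PROOF. We may assume $p$ is large. Take an induced star with $p$ leaves, and give all other bidders valuation zero. Put $\theta=(\ln p)/(p-1)$. Each leaf has valuation $\min\{1/z-1,\,p\}$. The center has the fixed valuation
$$M=(p-1)(\ln(1/\theta)-2)=p\,(\ln p-\ln\ln p-O(1)).$$

For a leaf,
$$\mathbf E[1-e^{-\theta v}]=\int_0^p\frac{\theta e^{-\theta x}}{1+x}\,dx\ge\theta\int_0^{1/\theta}\frac{1-\theta x}{1+x}\,dx\ge\theta(\ln(1/\theta)-1).$$
By the exponential Markov inequality, any given $p-1$ leaves have total value at most $M$ with probability at most
$$\exp\big(\theta M-(p-1)\theta(\ln(1/\theta)-1)\big)=1/p.$$
So the center wins with probability at most $1/p$, and each leaf has a positive threshold with probability at most $1/p$.

A price $\pi$ earns at most $\pi/(1+\pi)\le1$ from a leaf. A sampled price of quantile $z$ earns at most $1-z$, which averages $1/2$. Thus $\mathrm{LA}\le p+M/p$ and $\mathrm{SR}\le p/2+1+M/p$, while $\mathrm{OPT}\ge M$. □

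The star is an intersection of $p$ partition matroids. With Theorem 3.5 and (2), this proves the first two rows of the table.

**Remark 5.2 (Discarded Bidders)** The factor $\kappa/(\kappa-1)$ is also necessary. Use $p+1\ge\kappa$ leaves with one attribute. Replace the center by $\kappa$ mutually compatible centers with a second attribute, each of value $M/(\kappa-1)$. After one bidder of each attribute is discarded, the revenue estimates above are unchanged, but the original optimum is at least $\kappa M/(\kappa-1)$. One good per edge realizes this graph with bundles of size at most $d=p+1$. So the worst-case loss of Single Sample is $(2+o(1))\frac\kappa{\kappa-1}\ln d$.

To *contract* a feasible set $C$, remove its members and call $T$ feasible when $T\cup C$ was feasible.

**Corollary 5.3 (Characterization)** *Consider a class of set systems closed under deletion and contraction. Let $p\ge1$ be least such that all its members are $p$-extendible. Its loss, with lazy monopoly or sample reserves, is $\Theta(\log(p+1))$. If no such $p$ exists, the loss is infinite.*

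PROOF. The upper bound follows from Theorem 3.5 and (2). Suppose $A,B,e$ violate $(p-1)$-extendibility. Enlarge $A$ to a maximal $A'\subseteq B$ with $A'+e$ feasible. Then $|B\setminus A'|\ge p$. Contract $A'$, and keep only $e$ and $p$ members of $B\setminus A'$. The result is a star with $p$ leaves, and Theorem 5.1 applies. □

### 5.2 Extendible Systems

Lemma 3.6 loses a factor $p$ twice, and Theorem 3.3 adds a term $\ln\ln p$. The next example shows that all of this is necessary.

**Theorem 5.4** *For all sufficiently large $p$, the class of $p$-extendible systems has loss at least $\beta(p^2)-4$ with lazy monopoly reserves, and at least $2\beta(p^2)-14$ with lazy sample reserves.*

Let $n=pm$, and write $[\ell]=\{1,\dots,\ell\}$. The bidders are $[n]$ and a further set $Q$ of size $m$. For $L\subseteq[n]$ and $J\subseteq Q$, declare $L\cup J$ feasible if some *witness* $\ell\in\{0,\dots,n\}$ satisfies

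$$p|J|\le|[\ell]\setminus L|\qquad\text{and}\qquad|J|+p\,|[\ell]\cap L|\le m.\tag{5}$$

Each member of $Q$ needs $p$ vacancies in a prefix of $[n]$, and each bidder kept in that prefix excludes $p$ members of $Q$. The system is downward-closed, and both $[n]$ and $Q$ are feasible.

**Lemma 5.5** *This system is $p$-extendible.*

PROOF. Let $A=L_0\cup J_0\subseteq B=L\cup J$ and $e\notin B$. Let $\ell$ be a witness for $B$, and $\ell_0$ a witness for $A+e$.

If $e\in Q$ and $J\ne J_0$, remove one member of $J\setminus J_0$. If $e\in[n]$ and $|J\setminus J_0|\ge p$, remove $p$ of them. In both cases $\ell$ remains a witness after $e$ is added.

Otherwise, remove all of $J\setminus J_0$ and the $h$ smallest members of $L\setminus L_0$, where $h=p$ if $e\in Q$ and $h=1$ if $e\in[n]$. Then add $e$. At most $p$ bidders have been removed.

If $L\setminus L_0$ has fewer than $h$ members, the result is $A+e$, which is feasible. If not, let $\ell'$ be the largest member of $[n]$ removed. When $\ell'\le\ell$, the witness $\ell$ still works. When $\ell'>\ell$, the new set satisfies the first inequality of (5) at $\ell'$, because of the $h$ new vacancies. It also agrees with $A+e$ on $Q$ and on $[\ell']$. So $\min\{\ell',\ell_0\}$ is a witness. □

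*Proof of Theorem 5.4:* Fix a large $p$, and let $m\to\infty$. Put $\beta=\beta(p^2)$, $b=\beta-3$ and $\alpha=1/b$. Members of $Q$ have valuation $1$, so $\mathrm{OPT}\ge m$. Bidder $i\in[n]$ has

$$v_i=\min\{r_i(1/z_i-1),\,p\},\qquad r_i=\frac{\alpha}{2p}\sqrt{\frac ni}.$$

As in Theorem 5.1, any price earns at most $r_i$ from her, and a sampled price earns at most $r_i/2$. Also $\sum_{i\le y^2n}r_i\le\alpha ym$ for $y\le1$, and $\mathbf E[\min\{v_i,t\}]=r_i\ln(1+t/r_i)$ for $t\le p$.

We claim that, with probability $1-o(1)$, every feasible set with a witness $\ell\ge\alpha^2n$ has value less than $v([n])-p$.

Write $\ell=y^2n$ with $y\in[\alpha,1]$, and put $\lambda=y/4$. Combining the two bounds on $|J|$ in (5), with weights $1-\lambda$ and $\lambda$, gives
$$|J|\le(1-\lambda)y^2m+\lambda m-\lambda p\,|[\ell]\cap L|.$$
Since $(1-\lambda)y^2+\lambda\le y(1+y)/2$, it follows that

$$v(L\cup J)-v([n])\le\frac{y(1+y)}2\,m-Z_\ell,\qquad\text{where }Z_\ell=\sum_{i\le\ell}\min\{v_i,\lambda p\}.\tag{6}$$

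The expected summands of $Z_\ell$ decrease in $i$ and are at most $p$. Comparing the sum with an integral, and substituting $i=x^2n$, gives

$$\mathbf E[Z_\ell]\ge\alpha m\int_0^y\ln\Big(1+\frac{yp^2x}{2\alpha}\Big)dx-p\ge\alpha ym\ln\frac{p^2by^2}{2e}-p.$$

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $Z_\ell$ is at least $\mathbf E[Z_\ell]-m^{2/3}$. The right side of (6) is then at most $-\alpha ym\,f(y)+o(m)$, uniformly in $\ell$, where

$$f(y)=\ln\frac{p^2by^2}{2e}-\frac{b(1+y)}2.$$

Using $\ln(p^2\beta)=\beta-1$, we find $f(1)=1-\ln2+\ln(1-3/\beta)$, which is positive for large $p$. So is $f(\alpha)=\ln p-O(\log\log p)$. Since $f$ is concave, it has a positive minimum on $[\alpha,1]$. This proves the claim.

When the claim holds, $S$ has a witness below $\alpha^2n$, so $|S\cap Q|\le\alpha^2m$. Moreover, every bidder $i>\alpha^2n$ has threshold zero. Indeed, lowering her bid reduces $v([n])$ by at most $p$, so the optimal set still has a witness below $\alpha^2n$, and she can be added to it.

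The bidders $i\le\alpha^2n$ have $\sum r_i\le\alpha^2m$. Therefore
$$\mathrm{LA}\le(\alpha+\alpha^2)m+o(m)\qquad\text{and}\qquad\mathrm{SR}\le(\alpha/2+2\alpha^2)m+o(m).$$
The two losses are at least $b/(1+\alpha)\ge b-1$ and $2b/(1+4\alpha)\ge2b-8$. □

### 5.3 Rank Quotient

**Theorem 5.6** *For every integer $q\ge3$, the class of systems of rank quotient at most $q$ has loss at least $q\ln q$, with lazy monopoly or sample reserves.*

PROOF. Take disjoint sets $P,Q$, each of size $n=qm$. A set is feasible if it lies in $P$, lies in $Q$, or has size at most $m$. A maximal feasible subset of $X$ either equals $X$ or has size at least $m$. So the rank quotient is at most $q$.

Members of $Q$ have valuation $w=q\ln q$, and members of $P$ have valuation $\min\{1/z,e^w\}$. For the latter, $\mathbf E[\min\{v,t\}]=1+\ln t$ when $1\le t\le e^w$.

Let $m\to\infty$. By the law of large numbers, with probability $1-o(1)$,
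$$v(P)>nw=v(Q)\qquad\text{and}\qquad\sum_{i\in P}\min\{v_i,w\}>n\ln q=mw.$$
A set of size at most $m$ then has value at most $mw+\sum_{i\in P}(v_i-w)^+<v(P)$. Hence $S=P$.

No price earns more than $1$ from a member of $P$. So $\mathrm{SR}\le\mathrm{LA}\le n+o(n)$, while $\mathrm{OPT}\ge nw$. □
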